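# The Least Minimal Representations: A Softmax Head Decodes Half a Label per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The decodable information bottleneck (DIB) penalizes a representation by the information that a classifier can decode from it about random labelings of the inputs. We ask how large this penalty can be for softmax regression, and which representations make it largest. Take $q$ labels and a $d$-dimensional representation of $n$ equally likely inputs. Classical asymptotics suggest about $qd/2$ nats in total, while counting arguments allow about $qd\log(n/d)$. We prove that for all large $n$ the answer is
$$\lfloor d/2\rfloor\,q\log q+O\big(qd\log\log(8qd)\big).$$
The upper bound covers stochastic encoders and assumes nothing about norms or precision. On the extremal representation, a head recovers the first $\lfloor d/2\rfloor$ occurrences of every label and loses nothing on the other inputs. The method also handles non-uniform inputs, and gives the leading-order minimax regret of softmax regression with many classes.

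## 1 Introduction

Fitting random labels is a standard way of measuring how much a classifier can memorize [1]. Dubois et al. [2] turned this measurement into a training objective. Their DIB rewards a representation when a predictive family $\mathcal V$ can decode the true label from it. It penalizes the representation when $\mathcal V$ can decode arbitrary labelings of the inputs within a class.

Their theory concerns representations with zero penalty. At the other end, it uses only the trivial bound $\log q$, where $q$ is the number of labels. So the scale of the penalty is unknown even for the simplest head. *How far from minimal can a $d$-dimensional representation be for softmax regression?*

Perceptron capacity [3] does not settle this, because it concerns labelings that can be fitted perfectly. Log loss gives partial credit, and a head may keep extracting information long after a perfect fit becomes impossible. Indeed, we will see that merely rescaling the representations of individual inputs can change the penalty by a factor of order $\log q$.

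We make the following contributions:

- We construct one representation on which, for every labeling, a softmax head recovers the $\lfloor d/2\rfloor$ most likely inputs carrying each label, at no cost on the rest.
- We prove that no encoder does better, up to a $\log\log$ error term. This holds for any input distribution when $d$ is even, and for any $d$ when there are many equally likely inputs.
- We show that the log growth function and the minimax regret of $q$-class linear prediction are both $(1+o(1))\,qd\log\frac{n}{d\sqrt q}$.

## 2 Problem Statement and Background

Proofs are collected in Appendix C. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

### 2.1 Problem Set-Up: The Minimality Term of a Softmax Head

Let $q\ge2$ and $d\ge1$. The family $\mathcal V$ consists of the predictors
$$f[z](a)=\frac{\exp(\theta_a\cdot z+b_a)}{\sum_{c=1}^q\exp(\theta_c\cdot z+b_c)},\qquad \theta_a\in\mathbb R^d,\ b_a\in\mathbb R .$$
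The $\mathcal V$-information [4] from $\mathrm Z$ to a label $\mathrm N$ is
$$\mathrm I_{\mathcal V}[\mathrm Z\to\mathrm N]=\mathrm H[\mathrm N]-\inf_{f\in\mathcal V}\mathbb E\big[-\log f[\mathrm Z](\mathrm N)\big].$$

DIB's minimality term is an average over the true classes, so we fix one class. Its input $\mathrm X$ takes values $x_1,\dots,x_n$ with probabilities $p_1\ge\dots\ge p_n>0$. An encoder maps $\mathrm X$, possibly at random, to $\mathrm Z\in\mathbb R^d$. The class contributes
$$J(\mathrm Z)=\mathbb E_t\,\mathrm I_{\mathcal V}[\mathrm Z\to t(\mathrm X)],$$
where $t$ is uniform over all $q^n$ labelings. Our goal is to find
$$J^*=\sup_{\text{encoders}}J(\mathrm Z).$$
For uniform inputs, $nJ$ is the total number of nats memorized.

### 2.2 Likelihood Ratios and Counting

For uniform inputs and a deterministic encoder, $2n\,\mathrm I_{\mathcal V}$ is the likelihood-ratio statistic for testing that all $\theta_a$ vanish. Two kinds of results apply.

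**Regular representations.** For i.i.d. Gaussian representations and $n\to\infty$, Wilks' theorem [5] gives a $\chi^2_{(q-1)d}$ limit. This corresponds to half a nat per parameter.

**Arbitrary representations.** For $q=2$, Chardon et al. [6] use hyperplane arrangements to bound the expected log-likelihood ratio by $m\log(en/m)$, where $m$ is the number of parameters. For general $q$, the region count of Montúfar et al. [7] allows $\sum_{j\le q(d+1)}\binom nj(q-1)^j$ labelings. This leads to a bound of about $qd\log(n/d)$.

The counting bound turns out to be loose in two ways. It grows with $n$, and it is twice too large even when $n$ is proportional to $qd$.

## 3 Methods

### 3.1 A Representation That Is Far from Minimal

**Definition 1.** Given a labeling $t$, an input $x_i$ is *$k$-early* if fewer than $k$ of $x_1,\dots,x_{i-1}$ share its label. The expected mass of the $k$-early inputs is
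$$M_k=\sum_{i=1}^np_i\,\mathbb P\big[\mathrm{Bin}(i-1,1/q)<k\big].$$

**Proposition 1.** Let $k=\lfloor d/2\rfloor\ge1$. Encode $x_i$ as
$$z_i=\eta^{2i}\,(1,i,i^2,\dots,i^{2k-1}),$$
appending a zero if $d$ is odd. Then $\liminf_{\eta\downarrow0}J(\mathrm Z)\ge M_k\log q-qp_1$.

A polynomial can single out $k$ points using $2k$ coefficients. The decaying norms let each label choose the index at which its polynomial stops mattering. Later occurrences of the label therefore cost nothing.

### 3.2 Optimality

Write $\Delta=qd\log\log(8qd)$.

**Theorem 1.** Let $q\ge2$ and $d\ge1$.

**(a)** For every $n$ and every input distribution,
$$M_{\lfloor d/2\rfloor}\log q-qp_1\ \le\ J^*\ \le\ M_{\lceil d/2\rceil}\log q+Cp_1\Delta .$$

**(b)** There is an $n_0(q,d)$ such that, for uniform inputs and all $n\ge n_0$,
$$\big|\,nJ^*-\lfloor d/2\rfloor\,q\log q\,\big|\le C\Delta .$$

Thus $qd$ weights can decode about $qd/2$ labels' worth of information, which is $\log q$ times the Wilks value. For fixed $d$ the answer is a staircase: going from $d=2k$ to $d=2k+1$ adds nothing at leading order. For large $d$, part (a) gives the whole dependence on $n$.

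**Corollary 1.** Let the inputs be uniform, and let $q,d\to\infty$ with $\log\log d=o(\log q)$. Then, uniformly in $n\ge q$,
$$J^*=(1+o(1))\min\Big\{1,\frac{qd}{2n}\Big\}\log q .$$

The norms in Proposition 1 are essential. Removing the factors $\eta^{2i}$ does not change which labelings a bias-free linear classifier realizes. Yet it reduces $nJ$ to at most $2qd$ for large $n$ (Appendix C.6).

### 3.3 Counting Labelings with Many Classes

The upper bound has two ingredients. The first removes the dependence on $n$. After down-weighting $O(qd\log(qd))$ inputs, the remaining weighted problem carries only $O(qd)$ nats. The second controls the weight that was removed, through the following count.

**Proposition 2.** Let $u_1,\dots,u_n\in\mathbb R^m$ and $g\in\mathbb R^{n\times q}$. Let $\Pi(u,g)$ be the number of $t\in[q]^n$ for which some $\theta_1,\dots,\theta_q$ make $t_i$ the unique maximizer of $a\mapsto\theta_a\cdot u_i+g_{ia}$ for every $i$. Then
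$$\log\Pi(u,g)\le B(q,m,n):=qm\log\Big(1+\frac n{qm}\Big)+\lfloor m/2\rfloor\,q\log q+Cqm\log\log(8q).$$

This bound is itself sharp at leading order. Let $\Pi_n$ be the largest number of labelings of $n$ points in $\mathbb R^d$ realized, without ties, by $q$-class affine classifiers. Let
$$R_n=\sup_{z_1,\dots,z_n}\log\sum_{t\in[q]^n}\sup_{f\in\mathcal V}\prod_if[z_i](t_i).$$
This is the worst-case minimax log-loss regret of $\mathcal V$ when the points are known in advance [8].

**Corollary 2.** As $\min(q,d)\to\infty$, uniformly in $n\ge qd$, both $\log\Pi_n$ and $R_n$ equal
$$(1+o(1))\,qd\log\frac n{d\sqrt q}.$$

## 4 Other Related Work

**Finite-sample likelihood ratios.** The closest work is [6], which treats binary labels. It bounds the sum in $R_n$ by a count of regions, an idea that Lemma 2 below extends to $q$ labels. It uses Vandermonde designs to show that the factor $\log(n/d)$ is necessary for worst-case label distributions. It also removes that factor for certain designs, including Gaussian ones. Theorem 1 shows that under uniform labels the dependence on $n$ disappears for every design, and identifies the leading constant for many classes.

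**Memorization.** Information gain on random labels has been measured for language models [9, 10]. The upper bound in [10] counts the bits in the model state, so it does not apply to real-valued weights. Zucchet et al. [11] bound exact storage by a softmax layer through sign-pattern counting, with an unspecified constant.

**Discrete geometry and sampling.** The moment curve is the classical source of neighborly polytopes [12]. Grivas et al. [13] use related geometry to make sparse multi-label outputs realizable. Our count combines the upper bound theorem [14] with the sampling argument of Clarkson and Shor [15]. Its additional step is to subsample the *classes*, which reduces comparisons between all classes to a single system of linear inequalities. The down-weighting lemma is due to Cohen et al. [16].

## 5 Conclusion and Future Work

We determined the range of DIB's minimality term for softmax heads with many labels. In the worst case, such a head memorizes half a label per parameter, and adding inputs does not increase this amount.

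The results have limits. The error term is negligible only when $\log\log(8qd)=o(\log q)$, and we do not know whether it can be reduced to $O(qd)$. For odd $d$, part (a) leaves a gap of one input per label. The extremal representation uses widely separated norms, so bounded-precision encoders may behave differently. Finally, our proofs rely on linear scores and do not cover the hidden-layer heads also used in [2].

## A Notation

Write $[q]=\{1,\dots,q\}$ and $t_i=t(x_i)$. Unless stated otherwise, expectations are over the independent uniform labels $t_i$.

Given $u_1,\dots,u_n\in\mathbb R^m$, put $D=qm$ and $\Theta=(\theta_a)_{a\le q}\in\mathbb R^D$. For a fixed bias $b\in\mathbb R^q$ and weights $w\ge0$, define the gains
$$\ell_i(\Theta,b)=\log\frac{q\,e^{\theta_{t_i}\cdot u_i+b_{t_i}}}{\sum_ae^{\theta_a\cdot u_i+b_a}},\qquad G_b(w)=\sup_\Theta\sum_iw_i\,\ell_i(\Theta,b).$$
We write $G=G_0$ and identify sets with their indicator vectors. Free biases are obtained by appending a coordinate $1$ to each $u_i$.

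Let $H$ be the orthogonal projection onto the column space of the matrix with rows $w_iu_i$. Its diagonal entries $\tau_i$ are the *leverage scores*. They satisfy $\sum_i\tau_i\le m$, $\sum_jH_{ij}^2=\tau_i$ and $|H_{ij}|\le\sqrt{\tau_i\tau_j}$. We call $w$ *$L$-flat* if $\tau_i\le1/(Lq)$ for all $i$.

## B Assumptions and Standard Results

As in [2], $\mathrm X$ and $\mathrm Z$ take finitely many values. Besides the inequalities of Bernstein, Chernoff and Sauer, we use the following facts.

- **Counting.** We have $\sum_{j\le r}\binom Nj\le\binom{N+r}r\le(e(1+N/r))^r$. A family of $N$ affine functions on $\mathbb R^r$ has at most $2^r\sum_{j\le r}\binom Nj$ sign vectors in $\{-,0,+\}^N$.
- **Upper bound theorem** [14]. A polytope in $\mathbb R^r$ defined by at most $N$ inequalities, where $N\ge r$, has at most $2\binom N{\lfloor r/2\rfloor}$ vertices. For $N=2qr$, this is at most $C^rq^{\lfloor r/2\rfloor}$.
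- **Reweighting** [16, Lemma 1]. For any matrix with $m$ columns and any $\alpha>0$, one can multiply at most $m/\alpha$ rows by factors in $[0,1]$ so that all leverage scores are at most $\alpha$.
- **Gumbel-max identity.** If the $g_a$ are independent standard Gumbel variables, then $\arg\max_a(v_a+g_a)$ has distribution $\mathrm{softmax}(v)$.
- **Centerpoint theorem.** For any $n$ points in $\mathbb R^d$, there is a point such that every closed half-space containing it contains at least $n/(d+1)$ of them.

## C Theoretical Results and Proofs

### C.1 From Information to Gains

The functional $G_b$ is sublinear. Hence, for $w\in[0,1]^n$,
$$G_b(w)\le\int_0^1G_b(\{i:w_i>s\})\,ds.\tag{1}$$
Also, $0\le G(w)\le\|w\|_1\log q$.

**Lemma 1.** Let $\bar z_i=\mathbb E[\mathrm Z\mid x_i]$ and $u_i=(\bar z_i,1)$. Then $J(\mathrm Z)\le\mathbb EG(p)$. For a deterministic encoder, also $J(\mathrm Z)\ge\mathbb EG(p)-qp_1$.

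*Proof.* Put $\mathrm N=t(\mathrm X)$. Since $z\mapsto\log f[z](a)$ is concave, Jensen's inequality gives
$$\mathrm I_{\mathcal V}[\mathrm Z\to\mathrm N]\le G(p)-(\log q-\mathrm H[\mathrm N]),$$
with equality for deterministic encoders. The last bracket is the KL divergence of the law of $\mathrm N$ from uniform. It is nonnegative and at most the $\chi^2$ divergence, whose mean is $(q-1)\sum_ip_i^2\le qp_1$. ∎

### C.2 Proof of Proposition 1

Fix $t$ and set all biases to zero. For a label $a$ that does not occur, let $\theta_a=0$. Otherwise, let $I_a$ index the $k$-early inputs labeled $a$, and let $j_a=\max I_a$.

Consider the sign sequence on $\{1,\dots,j_a\}$ that is positive on $I_a$ and negative elsewhere. It ends with a plus, so it has at most $2k-1$ sign changes. Some polynomial $Q_a$ of degree at most $2k-1$ therefore has these signs.

Let $\theta_a$ be $\eta^{-2j_a-1}$ times the coefficient vector of $Q_a$. As $\eta\downarrow0$,
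$$\theta_a\cdot z_i=\eta^{2(i-j_a)-1}Q_a(i)\longrightarrow\begin{cases}+\infty&i\in I_a,\\-\infty&i<j_a,\ i\notin I_a,\\0&i>j_a.\end{cases}$$

At every input, each wrong score tends to $0$ or $-\infty$. The correct score tends to $+\infty$ at early inputs and to $0$ at the others. So $\ell_i\to\log q$ at early inputs, and $\lim\ell_i\ge0$ elsewhere. Average over the finitely many $t$ and apply Lemma 1. ∎

### C.3 Proof of Proposition 2

#### C.3.1 Proof Intuition

Choose about $q/\log q$ reference classes. Recording the best reference class at each input is cheap, since these classes have few parameters. On average, only $\log q$ other classes beat it. So $\Theta$ violates few constraints of a single linear system, and the upper bound theorem counts such configurations with half the usual exponent.

#### C.3.2 Formal Proof

Write $v_{ia}=\theta_a\cdot u_i+g_{ia}$.

**Step 1: Genericity.** Choose a witness $\Theta$ for each counted labeling, and an axis-parallel box containing all witnesses in its interior. The witnesses survive small perturbations of $g$ and of the box. We may thus assume that the entries of $g$ and the $2D$ box bounds are linearly independent over the countable field generated by the coordinates of the $u_i$.

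For any map $\nu:[n]\to[q]$, consider the equations $v_{ia}=v_{i\nu(i)}$ for $a\ne\nu(i)$, together with the equations of the box facets. Each contains a constant, either $g_{ia}$ or a box bound, that appears in no other. Consequently:

> (∗) Any of these equations that hold at a common point have linearly independent normals. In particular, at most $D$ hold at any point.

**Step 2: Reduction to at most $D$ inputs.** Let $A_i(\Theta)$ be the set of maximizers of $a\mapsto v_{ia}$. Call a point of the box a *corner* if $\sum_i(|A_i|-1)$, plus the number of tight box constraints, equals $D$. By (∗), a corner is determined by its sets $A_i$ and its tight box constraints.

For a counted labeling $t$, the points of the box with $t_i\in A_i$ for all $i$ form a nonempty polytope. Its vertices are corners, by (∗) with $\nu=t$. Each corner serves at most $\prod_i|A_i|\le2^D$ labelings.

A corner remains a corner when we keep only the inputs with $|A_i|>1$, and there are at most $D$ of these. The number of such subsets of inputs is at most $(e(1+n/D))^D$. It therefore suffices to prove that, when $n\le D$,
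$$\#\{\text{corners}\}\le(C\log(8q))^{3D}\,q^{q\lfloor m/2\rfloor}.\tag{2}$$
For $q\le2$, there are at most $2^{qn}4^D\le16^D$ corners. Assume from now on that $q\ge3$ and $n\le D$.

**Step 3: Reference classes.** Put $s=\lceil q/\log q\rceil$, so that $q^{sm}\le e^{2D}$. Fix a corner. For a set $T$ of $s$ classes, let $\nu(i)$ be the class of $T$ with the largest score at $i$, breaking ties by index. Define
$$W=\{(i,a):a\ne\nu(i),\ v_{ia}\ge v_{i\nu(i)}\}.$$

If $T$ is uniformly random, the expected number of classes that strictly beat $\nu(i)$ is at most $(q-s)/(s+1)\le\log q$. By (∗), at most $D$ pairs in $W$ are ties. Hence some $T$ gives
$$|W|\le h:=D(1+\log q).$$

There are at most $2^q$ choices of $T$. Given $T$, the map $\nu$ is determined by the signs of at most $ns^2$ affine functions on $\mathbb R^{sm}$. So the number of pairs $(T,\nu)$ is at most $2^q(Cq^2)^{sm}\le C^D$.

Given $\nu$ and $W$, the set $\{(i,a):a\in A_i\}$ has at most $2D$ elements. It lies in the known set $W\cup\{(i,\nu(i)):i\le n\}$, which has size at most $h+D$. Including the choice of tight box constraints, at most $(C\log q)^{2D}$ corners correspond to each $(\nu,W)$.

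It remains to count the sets $W$ for fixed $(T,\nu)$.

**Step 4: Sampling constraints.** Consider the constraints
$$v_{ia}\le v_{i\nu(i)}\qquad(a\ne\nu(i)).\tag{3}$$
Their hyperplanes subdivide the box. A point with set $W$ lies in the relative interior of a face of this subdivision. Take any vertex of that face. Then $W$ consists of the constraints strictly violated at the vertex, together with some of the $D$ constraints tight there. So the number of sets $W$ with $|W|\le h$ is at most $2^D$ times the number of vertices that violate at most $h$ constraints.

Keep each constraint of (3) independently with probability $\rho=D/h\le1/2$, and keep the box. A vertex with at most $h$ violations is a vertex of the resulting polytope with probability at least $\rho^D(1-\rho)^h\ge(\rho/4)^D$.

The number of sets $W$ is therefore at most $(C\log q)^DV$. Here $V$ is the largest number of vertices of a polytope defined by the box and a subfamily of (3).

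**Step 5: Counting vertices class by class.** Say that class $a$ *owns* the constraints of (3) indexed by $(i,a)$, and the box constraints on $\theta_a$. It owns at most $n+2m\le2qm$ constraints, and they involve only $\theta_a$ and $\theta_T$.

At a vertex of such a polytope, exactly $D=qm$ constraints are tight, and they are independent. Each $a\notin T$ owns at least $m$ of them, because $\theta_a$ appears in no other class's constraints. Hence at most $sm$ classes outside $T$ own more than $m$. Let $U$ consist of these classes together with $T$, so that $|U|\le2sm$.

The classes in $U$ own exactly $|U|m$ tight constraints, all involving only $\theta_U$. Thus $\theta_U$ is a vertex of the polytope in $\mathbb R^{|U|m}$ defined by the constraints they own. Given $\theta_U$, each remaining $\theta_a$ is a vertex of the polytope in $\mathbb R^m$ defined by its own constraints.

Sum over $U$ and apply the upper bound theorem to each of these polytopes:
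$$V\le2^qC^D\max_{|U|\le2sm}q^{|U|m/2+(q-|U|)\lfloor m/2\rfloor}\le2^qC^Dq^{q\lfloor m/2\rfloor+sm}\le C^Dq^{q\lfloor m/2\rfloor}.$$
Multiplying the counts of Steps 3–5 gives (2). ∎

### C.4 Lemmas for Theorem 1

**Lemma 2 (Few inputs).** If $w\in[0,1]^n$ has at most $N$ nonzero entries, then $\log\mathbb Ee^{G_b(w)}\le B(q,m,N)$ for every $b$.

*Proof.* By (1) and Jensen's inequality, it suffices to treat a set $S$ with $|S|\le N$. Then
$$\mathbb Ee^{G_b(S)}=\sum_{t\in[q]^S}\sup_\Theta\prod_{i\in S}\frac{e^{\theta_{t_i}\cdot u_i+b_{t_i}}}{\sum_ae^{\theta_a\cdot u_i+b_a}}.$$
Let the $g_{ia}$ be independent standard Gumbel variables. The product is the probability that $\Theta$ realizes $t$ with offsets $b_a+g_{ia}$. This is at most the probability that some $\Theta$ does. Summing over $t$ gives the expected number of realized labelings, which Proposition 2 bounds. ∎

From now on, put $L=128\log(8qm)$.

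**Lemma 3 (Flat weights).** If $w\in[0,1]^n$ is $L$-flat, then $\mathbb EG(w)\le2D$.

*Proof.* We first consider any $L'$-flat $w\in[0,1]^n$ with $L'\ge L$. Define
$$\xi_{ia}=q\mathbf 1[t_i=a]-1,\qquad\delta_{ia}=\sum_jH_{ij}\xi_{ja},\qquad Q=\frac1q\sum_{i,a}\delta_{ia}^2 .$$
Then $\sum_a\delta_{ia}=0$ for each $i$, and $\sum_iw_i(\xi_{ia}-\delta_{ia})u_i=0$ for each $a$.

Let $\Omega$ be the event that all $\delta_{ia}\ge-1$. On $\Omega$, each $\mu_i=((1+\delta_{ia})/q)_a$ is a probability vector. The Gibbs variational inequality gives
$$\ell_i(\Theta,0)\le\frac1q\sum_a(\xi_{ia}-\delta_{ia})\,\theta_a\cdot u_i+\mathrm{KL}(\mu_i\,\|\,\mathrm{unif}).$$
Multiply by $w_i$ and sum over $i$. The linear terms cancel, and $\mathrm{KL}\le\chi^2$ gives
$$G(w)\le Q\quad\text{on }\Omega.\tag{4}$$

Put $\sigma_i^2=q\tau_i\le1/L'$. The variable $\delta_{ia}$ is a sum of independent centered terms, each bounded by $\sigma_i/\sqrt{L'}$, with total variance at most $\sigma_i^2$. Hence $\mathbb E\delta_{ia}^4\le4\sigma_i^4$, and
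$$\mathbb EQ\le D,\qquad(\mathbb EQ^2)^{1/2}\le2D.$$

If $\sigma_i=0$, then $\delta_{ia}=0$. Otherwise let $x=\sqrt{L'}/\sigma_i\ge L'$. Bernstein's inequality gives
$$\mathbb P[\delta_{ia}<-1]\le e^{-3x/8}\le e^{-L'/4}\,\frac{128}{x^2}\le e^{-L'/4}\sigma_i^2 .$$
Summing over $i$ and $a$ yields $\mathbb P[\Omega^c]\le q^2me^{-L'/4}$, which does not depend on $n$.

Now let $w$ be as in the lemma, and put $w^{(0)}=w$ and $L_j=2^jL$. For $j\ge1$, reweighting gives an $L_j$-flat vector $0\le w^{(j)}\le w$ that differs from $w$ in at most $L_jD$ entries. These vectors do not depend on $t$. Let $\Omega_j$ and $Q_j$ be the corresponding objects.

Almost surely, some $\Omega_j$ occurs. On $\Omega_j$, sublinearity and (4) give $G(w)\le Q_j+L_jD\log q$. Splitting according to the first such $j$ and using Cauchy–Schwarz,
$$\mathbb EG(w)\le D+\sum_{j\ge1}(2D+L_jD\log q)\,q\sqrt m\,e^{-L_{j-1}/8}\le2D.$$
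The last step uses $e^{-L_{j-1}/8}=(8qm)^{-2^{j+3}}$. ∎

### C.5 Proof of Theorem 1

The lower bound in (a) is Proposition 1. It is trivial for $d=1$.

For the upper bounds, fix an encoder. Take $u_i=(\bar z_i,1)$ and $m=d+1$, and put $k=\lfloor m/2\rfloor=\lceil d/2\rceil$. Let $n_a$ be the number of inputs labeled $a$, and define
$$F_k(n)=\mathbb E\sum_a\min(n_a,k)=\sum_{i=1}^n\mathbb P[\mathrm{Bin}(i-1,1/q)<k].$$
Chernoff's inequality gives
$$\mathbb P[n_a\le k]\le e^{-n/(8q)}\qquad\text{when }n\ge2qk.\tag{5}$$
We first prove that, for every $n$,
$$\mathbb EG([n])\le F_k(n)\log q+C\Delta.\tag{6}$$

**Many inputs: $n\ge LD$.** Reweighting gives an $L$-flat $w$ with at most $LD$ entries different from $1$. By Lemmas 2 and 3 and Jensen's inequality,
$$\mathbb EG([n])\le\mathbb EG(1-w)+\mathbb EG(w)\le B(q,m,LD)+2D\le kq\log q+C\Delta.$$
By (5), $F_k(n)\ge kq-k$. This proves (6) in this case.

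**Few inputs: $n<LD$.** For a nonempty set $A$ of labels, let $S_A=\{i:t_i\in A\}$. Let $G^A$ be the optimal gain of the $|A|$-class problem on $S_A$. Deleting the other labels from the softmax denominator gives
$$G(S_A)\le G^A+n\log(q/|A|).$$

For fixed $A$, conditionally on $S_A$, the labels in $S_A$ are independent and uniform on $A$. Since $x\log(1+n/x)$ is increasing in $x$, Lemma 2 gives $\log\mathbb Ee^{G^A}\le k|A|\log q+C\Delta$. Bounding a maximum of exponentials by their sum,
$$\mathbb E\max_A\big(G^A-k|A|\log q\big)\le C\Delta+q\log2.\tag{7}$$

Now take $A=\{a:n_a>k\}$, enlarged if necessary to have size $\lceil q/\log(8q)\rceil$. Sublinearity gives
$$G([n])\le\Big(\sum_{a\notin A}n_a+k|A|\Big)\log q+\big(G^A-k|A|\log q\big)+n\log\frac q{|A|}.$$
The first term is at most $\sum_a\min(n_a,k)\log q+2kq$. The second is controlled by (7).

For the third, let $\phi$ be the fraction of labels with $n_a\le k$. Treating $\phi\le1/2$ and $\phi>1/2$ separately shows that $\log(q/|A|)\le2\phi\log\log(8q)$. By (5), $n\,\mathbb E\phi\le\max(2qk,8q)$. So the third term has mean at most $C\Delta$, and (6) follows.

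**Part (a).** Put $p_{n+1}=0$. By Lemma 1, sublinearity and (6),
$$J(\mathrm Z)\le\sum_{j=1}^n(p_j-p_{j+1})\,\mathbb EG([j])\le M_k\log q+Cp_1\Delta.$$

**Part (b).** The lower bound follows from (a) and (5). For the upper bound, we show that the biases can be restricted to a small grid. They then no longer count as a dimension.

Translate the $\bar z_i$ so that the origin is a centerpoint. This does not change $G$. Let $E$ be the event that every closed half-space containing the origin contains at least $n/(2qm)$ points of each label. The inequalities of Sauer and Chernoff give
$$\mathbb P[E^c]\le q(n+1)^me^{-n/(8qm)}.$$
Choose $n_0(q,d)\ge LD$ so that this is at most $1/(L\log q)$ for all $n\ge n_0$.

Normalize each predictor's biases so that $b_a=\log f[0](a)\le0$. By concavity, $\log f[z](a)\le b_a$ on some closed half-space containing the origin. On $E$, a predictor with nonnegative total gain thus satisfies
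$$0\le n\log q+\frac n{2qm}\sum_ab_a .$$
So on $E$, the supremum defining $G([n])$ may be restricted to $\|b\|_1\le2qm\log q$.

Round such a $b$ toward zero to a point of $L^{-1}\mathbb Z^q$. This changes each input's gain by at most $1/L$. The rounded vectors lie in a fixed set $\mathcal B$ with
$$\log|\mathcal B|\le q\log\big(e(1+2Lm\log q)\big)\le C\Delta.$$

Take the $L$-flat $w$ from the first case, so that $\|1-w\|_1\le LD$. Let $\bar G_b$ be the gain with fixed bias $b$ for the $d$-dimensional vectors $\bar z_i$. On $E$,
$$G([n])\le G(w)+\max_{b\in\mathcal B}\bar G_b(1-w)+D.$$
Off $E$, we use $G([n])\le G(w)+LD\log q$.

Add $0$ to $\mathcal B$, so that the maximum is nonnegative. Lemma 2, now in dimension $d$, gives
$$\mathbb E\max_{b\in\mathcal B}\bar G_b(1-w)\le\log|\mathcal B|+B(q,d,LD)\le\lfloor d/2\rfloor\,q\log q+C\Delta.$$
Together with Lemma 3 and the bound on $\mathbb P[E^c]$, this yields $nJ(\mathrm Z)\le\lfloor d/2\rfloor q\log q+C\Delta$. ∎

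### C.6 Remaining Claims

In this subsection, $k=\lfloor d/2\rfloor$.

**Proof of Corollary 1.** The upper bound follows from $J\le\log q$ and Theorem 1(a), since $nM_{\lceil d/2\rceil}\le\lceil d/2\rceil q$.

For the lower bound, the binomial variance gives $F_k(qk)\ge q(k-\sqrt k)$. The sequence $F_k(n)$ is increasing and concave, with $F_k(0)=0$. Hence
$$nM_k=F_k(n)\ge(1-k^{-1/2})\min(n,qk).$$
The correction $q/n$ in Theorem 1(a) is negligible, because $q\le\min(n,qk)$. ∎

**Proof of Corollary 2.** Scaling up the scores of a classifier shows that $\log\Pi_n\le R_n$. Lemma 2 gives $R_n\le B(q,d+1,n)$, which has the claimed asymptotics for $n\ge qd$.

For the lower bound, take $z_i=(i,i^2,\dots,i^d)$ and put $\kappa=k(q-1)$. Choose $2\kappa$ of the $n-1$ half-integers between $1$ and $n$, and pair them consecutively into $\kappa$ intervals. Assign $k$ intervals to each of the first $q-1$ labels.

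Give such a label the score $-\prod_c(i-c)$, where $c$ ranges over its $2k$ endpoints. This score is affine in $z_i$. It is positive on the label's intervals and negative at all other inputs. Give label $q$ the score $0$. Distinct choices yield distinct labelings, so
$$\log\Pi_n\ge\log\binom{n-1}{2\kappa}+\log\frac{\kappa!}{(k!)^{q-1}}\ge2\kappa\log\frac n{qd}+\kappa\log\frac{q-1}e.$$
The right side is $(1-o(1))\,qd\log\frac n{d\sqrt q}$, uniformly in $n\ge qd$. ∎

**Removing the scale factors.** The vectors $(1,i,\dots,i^{2k-1})$ already contain a constant coordinate, so biases add nothing. Their leverage scores are $\max_PP(i/n)^2/\sum_jP(j/n)^2$, where $P$ ranges over nonzero polynomials of degree less than $2k$. For fixed $k$, convergence of Riemann sums makes these $O(1/n)$, uniformly in $i$. So the all-ones weight vector is $L$-flat for large $n$, and Lemma 3 with $m=2k$ gives $nJ\le2qd$. ∎
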